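\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tw}{\widetilde{w}}

\title{A Short Proof of the Implicit Bias of AdaGrad\\ on Separable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Qian and Qian that AdaGrad on separable data converges in direction to a weighted maximum margin classifier. Once the learning rates have converged, the theorem reduces to the two inequalities of the perceptron argument. The proof needs no duality, no convexity of the loss and no bound on the step size. We also show that the original statement fails for some bounded losses, and our proof covers exactly the cases in which it is true.
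\end{abstract}

\section{Introduction}

When many classifiers fit the training data, the optimization algorithm decides which one is learned. For logistic regression on separable data, gradient descent selects the direction of the hard margin support vector machine (SVM) \citep{soudry}. AdaGrad \citep{duchi} behaves differently, because its coordinatewise learning rates keep a permanent record of the early gradients \citep{gunasekar}. \citet[Theorem 3.2]{qian} identified the direction it selects. It is the SVM direction for a weighted Euclidean norm, whose weights come from the limits of the learning rates.

We know of two proofs of this characterization. The original one runs through twelve lemmas. It rescales the iteration and splits each iterate into components along and orthogonal to the SVM direction. It then controls the orthogonal component using the dual representation of the SVM solution and an argument in three cases. \citet{wang} treat the more general setting of homogeneous networks, for the exponential and logistic losses, by constructing a surrogate margin and sequences of approximate KKT points. Weighted margins of the same kind have recently appeared for Adam \citep{gronich}.

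For algorithms without adaptive learning rates, shorter arguments are available. The classical analysis of the perceptron compares the growth of the iterate along a separator with the growth of its norm \citep{novikoff}. The variant that always updates on the worst classified point maximizes the margin (see \citealp{ramdas}). The argument closest to ours is that of \citet{ji}, who apply the perceptron comparison to gradient descent. They derive it from convexity of the loss, using an enlarged comparison point in the limiting direction of the regularization path, and they identify that direction separately. The AdaGrad theorem allows nonconvex losses and involves a changing preconditioner. Can it nevertheless be proved as directly as the perceptron theorem?

\subsection{Our Contribution}

\begin{itemize}
\item We prove the theorem from two short lemmas and one summation. The key estimate is that the negative gradient is a multiple of an average of the data points, and the margin of this average exceeds the smallest margin by at most a constant. No orthogonal decomposition, dual variables, surrogate margin or regularization path is needed.
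\item We remove the restriction on the step size.
\item We correct the statement. As printed, it admits bounded losses and is false for the sigmoid loss. We prove it for every unbounded loss satisfying the assumptions. This includes the convex ones and those of \citet{soudry}, whose setting Qian and Qian adopt. For bounded losses the same proof gives a necessary and sufficient condition.
\end{itemize}

The ingredients have precedents. The final comparison is the idea of \citet{novikoff}, as used by \citet{ji}. Our first lemma condenses the argument of \citet[Lemma 4]{traore}, which builds on \citet{ward}. Viewing the normalized gradient as an average of the data is standard \citep{primaldual}, and the boundedness of $ue^{-au}$ for $u\ge0$ is also used by \citet[Lemma 3.5]{qian}. Our contribution is the direct route from these ideas to the theorem. The proofs invoke none of the cited results.

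\subsection{Paper Organization}

Section 2 fixes the notation and assumptions. Section 3 states the two lemmas and the theorem, and then examines the hypotheses on the loss. Section 4 concludes. The Appendix contains the complete proofs.

\section{Problem Setup}

We are given points $x_1,\dots,x_N\in\R^p$ with labels $y_n\in\{-1,1\}$. Replacing $x_n$ by $y_nx_n$, we take every label to be $1$. The empirical loss is then
\[
\cL(w)=\sum_{n=1}^N l(w^Tx_n).
\]
We use the first three assumptions of \citet{qian}.

\medskip
\noindent{\bf Assumption 1.} Some $w_*\in\R^p$ has $w_*^Tx_n>0$ for every $n$.

\smallskip
\noindent{\bf Assumption 2.} The derivative $l'$ is negative and $\beta$-Lipschitz on $\R$, and $l(u)\to0$ as $u\to\infty$.

\smallskip
\noindent{\bf Assumption 3.} For some $a,b,c>0$ and all large $u$, we have $|l'(u)+ce^{-au}|\le e^{-(a+b)u}$.
\medskip

Qian and Qian call the loss strictly decreasing and use this in the form $l'<0$. That reading is needed, since otherwise the algorithm could start at a stationary point. Note that Assumption 2 gives $l>0$.

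Fix $\eta,\epsilon>0$ and $w(0)\in\R^p$. With $g(t)=\nabla\cL(w(t))$ and $\odot$ the coordinatewise product, AdaGrad is the iteration
\begin{equation}\label{adagrad}
w(t+1)=w(t)-\eta\,h(t)\odot g(t),\qquad
h_i(t)=\Big(\epsilon+\sum_{\tau=0}^t g_i(\tau)^2\Big)^{-1/2}.
\end{equation}
The fourth assumption of \citet{qian} says that $\beta\eta h_i(0)<2$ for all $i$. We do not impose it.

We write $\|\cdot\|$ for the Euclidean norm, and put
\[
m_n(t)=w(t)^Tx_n,\qquad r_n(t)=-l'(m_n(t))>0.
\]
The numbers $m_n(t)$ are the \emph{margins}, and $-g(t)=\sum_n r_n(t)x_n$.

\section{The Asymptotic Direction via the Perceptron Argument}

Assumptions 1--3 are in force unless we say otherwise.

\subsection{Convergence of the Learning Rates}

A coordinate with an infinite sum of squared gradients would contribute an infinite decrease to the loss, which the other coordinates could not offset. This gives the first lemma.

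\begin{lemma}\label{rates}
We have $\sum_t\|g(t)\|^2<\infty$ and $\sup_t\cL(w(t))<\infty$. In particular, $g(t)\to0$, and $h(t)$ tends to a vector $h_\infty$ with positive coordinates.
\end{lemma}

If $l$ is unbounded, then $l(u)\to\infty$ as $u\to-\infty$. Since $l(m_n(t))\le\cL(w(t))$, the lemma then shows that the margins are bounded below:
\begin{equation}\label{below}
\inf_{t,n}m_n(t)>-\infty .
\end{equation}

\subsection{Convergence of the Directions}

Separate the size of the gradient from its direction by setting
\[
s(t)=\eta\sum_n r_n(t),\qquad z(t)=\frac{\sum_n r_n(t)x_n}{\sum_n r_n(t)} .
\]
Then $z(t)$ is a convex combination of the data points, and \eqref{adagrad} becomes
\begin{equation}\label{step}
w(t+1)=w(t)+d(t),\qquad d(t)=s(t)\,h(t)\odot z(t).
\end{equation}
This is a preconditioned perceptron update on the point $z(t)$. The second lemma says that, up to a constant, $z(t)$ is classified as badly as the worst data point.

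\begin{lemma}\label{worst}
If \eqref{below} holds, then $s(t)\to0$, $\|w(t)\|\to\infty$, and there is a constant $C$ such that
\[
w(t)^Tz(t)\le\min_n m_n(t)+C\qquad\text{for all }t.
\]
\end{lemma}

Now let
\begin{equation}\label{svm}
\tw=\mathop{\arg\min}_{w^Tx_n\ge1,\ \forall n}\big\|h_\infty^{-1/2}\odot w\big\|^2 .
\end{equation}
The feasible set is nonempty, closed and convex, and it excludes $0$. Hence $\tw$ exists, is unique and is nonzero.

Measure lengths and angles in the norm appearing in \eqref{svm}, and let $\gamma$ be the maximum margin in that norm. Because $\tw$ is feasible, step $t$ advances at least $(\gamma-o(1))s(t)$ in the direction of $\tw$. Because $\tw$ is optimal, Lemma \ref{worst} shows that the step lengthens the iterate by at most $(\gamma+o(1))s(t)$. The two rates match, so the angle between $w(t)$ and $\tw$ must vanish.

\begin{theorem}\label{main}
Let Assumptions 1--3 hold, and let $\eta,\epsilon>0$ and $w(0)$ be arbitrary. If $l$ is unbounded, then
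\begin{equation}\label{limit}
\lim_{t\to\infty}\frac{w(t)}{\|w(t)\|}=\frac{\tw}{\|\tw\|}.
\end{equation}
More generally, whether or not $l$ is bounded, \eqref{limit} holds if and only if \eqref{below} does.
\end{theorem}

\subsection{The Role of the Assumptions on the Loss}

This subsection compares Theorem \ref{main} with the original statement. It is not used in the proof.

\subsubsection{Bounded Losses}

A convex loss, such as the logistic loss, is unbounded because $l(u)\ge l(0)+l'(0)u$. So is any loss with $\limsup_{u\to-\infty}l'(u)<0$. The latter condition is part of Assumption 2 in the current arXiv version of \citet{soudry}, but it is absent from \citet{qian}. Some such condition is necessary.

\begin{example}\label{sigmoid}
Let $l(u)=1/(1+e^u)$. Then
\[
-l'(u)=\frac{e^{-|u|}}{(1+e^{-|u|})^2}\in\Big[\tfrac14e^{-|u|},\,e^{-|u|}\Big].
\]
The second derivative is bounded, and $|l'(u)+e^{-u}|\le2e^{-2u}\le e^{-3u/2}$ for $u>2$. So Assumptions 2 and 3 hold. Take
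\[
x_1=(1,1)^T,\qquad x_2=(-2,-3)^T,\qquad w(0)=(2,2)^T.
\]
Assumption 1 holds with $w_*=(4,-3)^T$.

Suppose both coordinates of $w(t)$ are at least $2$. Then $m_1\ge4$ and $m_2\le-2m_1$, so $r_2/r_1\le4e^{-m_1}<1/3$. Both coordinates of $-g(t)=(r_1-2r_2,\ r_1-3r_2)^T$ are therefore positive, and both coordinates of $w(t)$ increase. By induction, $w(t)^Tx_2<0$ for all $t$. Since $\tw^Tx_2\ge1$, the limit \eqref{limit} fails for every choice of $\eta,\epsilon>0$.
\end{example}

The original argument misses this case in the proof of its Lemma 3.3(iii), which extracts a convergent subsequence from margins known only to be bounded above. Since \eqref{below} is necessary for \eqref{limit}, Theorem \ref{main} contains every true instance of the original statement.

\subsubsection{The Exponential Loss}

Qian and Qian also list $e^{-u}$ among their losses, although its derivative is not globally Lipschitz. Our proof covers it under their step size condition, with the smoothness constant taken on the initial sublevel set.

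\begin{proposition}\label{exp}
Let $l(u)=e^{-u}$ and let Assumption 1 hold. Let $B$ be a Lipschitz constant of $\nabla\cL$ on $D=\{w:\cL(w)\le\cL(w(0))\}$, for instance $B=\cL(w(0))\max_n\|x_n\|^2$. If $B\eta h_i(0)<2$ for all $i$, then the conclusions of Lemma \ref{rates} and the limit \eqref{limit} hold.
\end{proposition}

\section{Conclusion}

In the norm set by its limiting learning rates, AdaGrad eventually behaves like a perceptron that updates on a nearly worst classified point, and this determines its asymptotic direction. After Lemma \ref{rates}, the formula for $h(t)$ plays no part. The same proof thus applies to any diagonal preconditioner with a positive limit, provided the gradients tend to zero and the margins are bounded below. We have not estimated the rate of convergence in \eqref{limit}, or described how $h_\infty$ varies with the initial point and the step size.

\section*{Appendix}

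\begin{proof}[Proof of Lemma \ref{rates}]
The gradient of $\cL$ is Lipschitz with constant $B=\beta\sum_n\|x_n\|^2$. Taylor's formula along the step from $w(t)$ to $w(t+1)$ gives
\begin{equation}\label{descent}
\cL(w(t+1))\le\cL(w(t))-\eta\sum_{i=1}^p A_i(t),
\end{equation}
where $A_i(t)=\big(1-\tfrac12B\eta h_i(t)\big)h_i(t)g_i(t)^2$. Hence
\begin{equation}\label{summed}
0\le\cL(w(T+1))\le\cL(w(0))-\eta\sum_{i=1}^p\sum_{t\le T}A_i(t).
\end{equation}
Fix $i$ and put $G(T)=\sum_{t\le T}g_i(t)^2$. If $G$ is bounded, then $\sum_tA_i(t)$ converges, because $0<h_i(t)\le h_i(0)$. If $G$ is unbounded, then $h_i(t)$ decreases to $0$ and
\[
\sum_{t\le T}h_i(t)g_i(t)^2\ge\frac{G(T)}{\sqrt{\epsilon+G(T)}}\to\infty,
\]
so $\sum_tA_i(t)=+\infty$. By \eqref{summed}, the second alternative occurs for no $i$. Thus $\sum_t\|g(t)\|^2<\infty$, all $p$ series converge, and \eqref{summed} bounds the loss.
\end{proof}

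\begin{proof}[Proof of Lemma \ref{worst}]
By \eqref{below}, all margins lie in some half-line $[-M,\infty)$. There the function $-l'(u)e^{au}$ is continuous and positive, and it tends to $c>0$. So for some constant $K$ and all $n$ and $t$,
\[
K^{-1}e^{-am_n(t)}\le r_n(t)\le Ke^{-am_n(t)}.
\]
The sum $\sum_nr_n(t)\,w_*^Tx_n=-w_*^Tg(t)$ has positive terms and tends to $0$, so each $r_n(t)\to0$. Therefore $s(t)\to0$, each $m_n(t)\to\infty$, and $\|w(t)\|\to\infty$.

Fix $t$, let $m_k$ be the smallest margin, and put $\Delta_n=m_n-m_k\ge0$. Since $ue^{-au}\le1/a$,
\[
w^Tz-m_k=\frac{\sum_nr_n\Delta_n}{\sum_nr_n}
\le\sum_n\frac{r_n}{r_k}\Delta_n
\le K^2\sum_n\Delta_ne^{-a\Delta_n}\le\frac{NK^2}{a}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If \eqref{limit} holds, all margins are eventually positive, which gives \eqref{below}. We saw in Section 3.1 that \eqref{below} also holds when $l$ is unbounded. It remains to deduce \eqref{limit} from \eqref{below}.

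Let $\langle v,v'\rangle=\sum_iv_iv_i'/h_{\infty,i}$, with norm $|v|=\|h_\infty^{-1/2}\odot v\|$, and put $\gamma=1/|\tw|$. Every $w$ satisfies $\min_nw^Tx_n\le\gamma|w|$. Indeed, if this minimum $m$ is positive, then $w/m$ is feasible in \eqref{svm}, so $|w|/m\ge|\tw|$. Feasibility of $\tw$ and Lemma \ref{worst} now give
\begin{equation}\label{two}
\tw^Tz(t)\ge1,\qquad w(t)^Tz(t)\le\gamma|w(t)|+C.
\end{equation}

Since $z(t)$ is bounded and $h(t)\to h_\infty$, equation \eqref{step} yields $|d(t)|=O(s(t))$ and
\[
\langle v,d(t)\rangle=\big(v^Tz(t)+o(1)\big)s(t)\qquad\text{uniformly over }|v|=1.
\]
Apply this with $v=\gamma\tw$ and with $v=w(t)/|w(t)|$. Using \eqref{two}, $s(t)\to0$ and $|w(t)|\to\infty$, we obtain for large $t$
\begin{align}
\langle\gamma\tw,\,w(t+1)-w(t)\rangle&\ge(\gamma-o(1))\,s(t),\label{along}\\
|w(t+1)|-|w(t)|\le\frac{2\langle w(t),d(t)\rangle+|d(t)|^2}{2|w(t)|}&\le(\gamma+o(1))\,s(t).\label{length}
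\end{align}
The first step in \eqref{length} is the inequality $y-x\le(y^2-x^2)/(2x)$ for $x>0$.

Let $S(T)=\sum_{t<T}s(t)$. As $|w(t)|\to\infty$, inequality \eqref{length} forces $S(T)\to\infty$. So when \eqref{along} and \eqref{length} are summed over $t<T$, the initial terms and the errors $o(1)s(t)$ contribute only $o(S(T))$. Hence
\[
1\ge\frac{\langle\gamma\tw,w(T)\rangle}{|w(T)|}\ge\frac{(\gamma-o(1))S(T)}{(\gamma+o(1))S(T)}\to1 .
\]
The vectors $\gamma\tw$ and $w(T)/|w(T)|$ have norm $1$ and their inner product tends to $1$, so $w(T)/|w(T)|\to\gamma\tw$. Dividing each side by its Euclidean norm gives \eqref{limit}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{exp}]
The suggested constant is valid because $D$ is convex and $\|\nabla^2\cL(w)\|\le\cL(w)\max_n\|x_n\|^2$. The preceding proofs used the Lipschitz condition only in \eqref{descent}, so it suffices to show that the segment from $w(t)$ to $w(t+1)$ always lies in $D$.

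Suppose $w(t)\in D$, and let $f(\theta)=\cL(w(t)+\theta d(t))$. Since $w_*^Tg(t)<0$, we have $g(t)\ne0$ and so $f'(0)<0$. If the segment left $D$, there would be a least $\theta\in(0,1]$ with $f(\theta)=f(0)$. Up to this $\theta$ the segment lies in $D$, so Taylor's formula and $h_i(t)\le h_i(0)$ give
\[
f(\theta)\le f(0)-\theta\eta\sum_i\big(1-\tfrac12\theta B\eta h_i(t)\big)h_i(t)g_i(t)^2<f(0),
\]
a contradiction. The claim follows by induction on $t$.
\end{proof}

\end{document}
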